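\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\prob}{R\,|\,k\mathrm{FL}\,|\,C_{\max}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\Opt}{\mathit{Opt}}

\title{\bf On the Approximation Threshold for Scheduling\\
on Heterogeneous $k$-Stage Permutation Flowshops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by data centers whose servers differ from one another, we study makespan minimization
on an arbitrary number of heterogeneous $k$-stage permutation flowshops. For every fixed
$k\ge 2$, we give a deterministic polynomial-time algorithm with approximation ratio
$\ln k+O(\sqrt{\ln k})$. Known techniques give only $O(\sqrt k)$. We also prove that for every
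$\epsilon>0$ and every sufficiently large fixed $k$, achieving the ratio $(1-\epsilon)\ln k$ is
NP-hard, even if the flowshops differ only in the speeds of their individual processors. Thus,
unless P${}={}$NP, the best ratio achievable in polynomial time for a fixed number $k$ of stages
is $(1+o(1))\ln k$ as $k$ grows.

\medskip
\noindent{\bf keywords.} scheduling, heterogeneous flowshops, permutation flowshop,
approximation algorithm, inapproximability
\end{abstract}

\section{Introduction}

Scheduling on parallel flowshops combines two decisions: where each job is run, and in what order
the jobs placed together are run. This paper studies how hard the combination becomes when the
flowshops are not identical.

A {\it $k$-stage flowshop} has $k$ processors, one for each stage. A job assigned to it visits the
processors $1,\ldots,k$ in turn. A processor handles one job at a time, without preemption, and
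jobs may wait between stages. Our flowshops are {\it permutation flowshops}: all processors of a
flowshop handle its jobs in the same order. For $k=2$ this loses nothing \cite{johnson}. The
flowshops $M_1,\ldots,M_m$ are {\it heterogeneous}: stage $h$ of job $j$ takes time $p_{ijh}\ge0$
on $M_i$. The problem is the following.
\begin{quote}
Given $n$ jobs and $m$ heterogeneous $k$-stage flowshops, assign every job to one flowshop and
order the jobs of every flowshop so that the last job finishes as early as possible.
\end{quote}
We denote it by $\prob$, and its optimal makespan by $\Opt$. The numbers $n$ and $m$ are part of
the input, while $k$ is a fixed constant.

\subsection{Motivations}

Wu, Chen, and Wang \cite{wcw} model a server in a data center as a two-stage flowshop that reads
data from a disk and sends it over a network. Their algorithms are for identical servers. They
point out that real servers have different disks, bandwidths, and cached data, and they ask for
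good approximation algorithms for heterogeneous flowshops. The same question arises when a request
passes through more stages, such as decompression or encryption, and in manufacturing, where the
model is called the distributed permutation flowshop \cite{naderi}.

There are reasons to hope for a ratio that does not depend on $k$. For fixed $k$, a single flowshop
has a polynomial-time approximation scheme (PTAS) \cite{hall}. Heterogeneous one-stage machines
have a $2$-approximation \cite{lst}. Moreover, for any $k$ one can efficiently assign the jobs so
that no processor has load above $2\,\Opt$ and no job has total length above $\Opt$ (see
Section 2). We show that the hope is nevertheless false, and we determine the dependence on $k$
up to lower-order terms.

\subsection{Previous related work}

For a fixed number of identical two-stage flowshops, fully polynomial-time approximation schemes
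were given by Dong {\it et al.}~\cite{dong17} and by Wu, Chen, and Wang \cite{wcw}. When the number
of flowshops is part of the input, there is a PTAS \cite{dong20} and an $O(n\log n)$-time algorithm
with ratio $2-1/(2m)$ \cite{fan}. For identical flowshops with any fixed number of stages,
approximation schemes are known for fixed $m$ \cite{tong} and for arbitrary $m$ \cite{gong}.

For $k=1$, our problem is scheduling on unrelated machines. Lenstra, Shmoys, and Tardos \cite{lst}
obtained the ratio $2$ and proved that ratios below $3/2$ are NP-hard. Azar, Panigrahi, and Vardi
\cite{apv} recently excluded all constant ratios below $2$ under the Almost-Exponential Time
Hypothesis.

We know of no published approximation ratio for heterogeneous flowshops, but one can be assembled
from known results. Nagarajan and Sviridenko \cite{ns} order the jobs of one flowshop within a
factor $O(\sqrt k)$ of the larger of the maximum load and the maximum job length. Together with
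the assignment mentioned above, this gives the ratio $O(\sqrt k)$. By an example of Potts, Shmoys,
and Williamson \cite{psw}, no analysis based on these two lower bounds can do better.

Logarithmic bounds have appeared in related problems. When $k$ is part of the input and the
processors may use different job orders, the best ratio for a single flowshop is $\Theta(\log k)$
\cite{ma}. That hardness comes from sequencing, and it disappears for fixed $k$. For unrelated
machines with setup times, Jansen, Maack, and M\"acker \cite{jmm} proved upper and lower bounds
logarithmic in $n$ and $m$. Deng, Li, and Rabani \cite{dlr} obtained the ratio $O(\log n)$ when the
load of a machine is a symmetric norm of its job sizes.

\subsection{Our main results}

We prove two bounds that match asymptotically, including the leading constant.
\begin{itemize}
\item For every fixed $k\ge2$, the problem $\prob$ has a deterministic polynomial-time algorithm
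with ratio $\ln k+O(\sqrt{\ln k})$ (Theorem~\ref{thm:upper}). The degree of the polynomial depends
on $k$.
\item For every $\epsilon>0$ and every sufficiently large fixed $k$, the ratio $(1-\epsilon)\ln k$
is NP-hard to achieve (Theorem~\ref{thm:lower}). This holds even if $p_{ijh}$ is the work of job $j$
at stage $h$ divided by the speed of processor $h$ of $M_i$.
\end{itemize}

The algorithm gives each flowshop about $\ln k$ sets of jobs from a configuration linear program.
These sets need not cover all jobs. It is enough that every flowshop is responsible for only a
small total length of uncovered jobs. We achieve this with the partial resampling idea of Harris
and Srinivasan \cite{hs} (see also \cite{chs}) and the witness trees of Moser and Tardos \cite{mt}.
A preliminary use of the local lemma to obtain a sharp constant also appears in the work of Feige
{\it et al.}~\cite{fhks} on the domatic number.

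The main new ingredient of the lower bound is a family of jobs for which a permutation flowshop
behaves like a machine with setup times. Many copies of a job cost little more than one copy, while
many distinct jobs are expensive in every order. We combine this family with Feige's reduction for
set cover \cite{feige}, used with constant parameters as by Trevisan \cite{trevisan}. The idea of
placing many copies of a set cover instance on common machines is from \cite{jmm}.

Section 2 collects preliminary facts. Section 3 presents the algorithm. Section 4 constructs the
family of jobs, and Section 5 proves the lower bound. Section 6 lists what remains open.

\section{Single flowshop scheduling and rounding}

Fix an order of some jobs on $M_i$, and write their processing times in a matrix with one row per
job and one column per stage. An operation can start once the operations above it and to its left
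have finished. Hence the completion time is the maximum sum of the entries on a {\it path}, which
goes from the upper left cell to the lower right cell by steps down and to the right.

Let $F_i(S)$ be the minimum completion time of the job set $S$ on $M_i$ over all orders. The
{\it length} of job $j$ on $M_i$ is $\ell_{ij}=\sum_h p_{ijh}=F_i(\{j\})$. The {\it load} of $S$ at
stage $h$ is $\sum_{j\in S}p_{ijh}$.

\begin{lemma}\label{lem:basic}
{\rm(1)} $F_i(S)\le F_i(S\cup S')\le F_i(S)+F_i(S')$ for all $S,S'$.

{\rm(2)} Every load of $S$ is at most $F_i(S)$. Hence $\sum_{j\in S}\ell_{ij}\le kF_i(S)$.

{\rm(3)} If $S$ can be split into $k$ batches, each with load at most $\beta$ at every stage, then
$F_i(S)\le 2k\beta$.
\end{lemma}

\begin{proof}
Deleting jobs from a schedule leaves a schedule, and two schedules can be run one after the other.
This gives (1), and (2) is immediate. For (3), place the batches consecutively. A path meets at
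most $2k-1$ pairs of a batch and a stage, and it collects at most $\beta$ in each.
\end{proof}

We use the following rounding theorem of Karp {\it et al.}

\begin{lemma}[\cite{karp}]\label{lem:karp}
Let $\Delta>0$, and let $A$ be a rational matrix. Suppose that in every column of $A$ the positive
entries sum to at most $\Delta$ and the negative entries sum to at least $-\Delta$. Given a rational
vector $x$, one can round each entry up or down in polynomial time, obtaining an integer vector
$\hat x$ such that every entry of $A\hat x-Ax$ is less than $\Delta$.
\end{lemma}

\begin{corollary}\label{cor:assign}
Suppose that each job has several options, and that each option adds nonnegative amounts, with sum
at most $\Delta$, to a set of counters. A fractional assignment of the jobs to options can be turned
in polynomial time into an integral one that uses only options of positive value and raises every
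counter by at most $\Delta$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:karp} with a row for each counter and a row for each job. The row of a job has
the entry $-\Delta$ at its options. The strict inequality for this row says that at least one of
these options is rounded to $1$. Keep one of them.
\end{proof}

Taking the processor loads as counters gives the assignment mentioned in Section 1.1. We also need
the deterministic local lemma of Moser and Tardos, in the following special case.

\begin{lemma}[\cite{mt}]\label{lem:lll}
Consider independent uniform random variables with domains of bounded size, and events that each
depend on a bounded number of them. Suppose that each event has probability at most $p$ and shares
variables with at most $\Delta$ other events, where $\Delta$ is a constant and $2ep(\Delta+1)\le1$.
Then values that avoid all the events can be found in deterministic polynomial time.
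\end{lemma}

\section{An approximation algorithm for $\prob$}

Applying the algorithm of \cite{lst} to the lengths $\ell_{ij}$ gives the ratio $2k$, by
Lemma~\ref{lem:basic}. We may therefore assume that $k$ exceeds a suitable absolute constant. Put
\[
\eta=\frac1{\lceil\sqrt{\ln k}\,\rceil},\qquad
q=\Big\lceil\frac{40\ln k}{\eta^2}\Big\rceil,\qquad
D=q^2k+\frac k\eta+1,\qquad
L=\Big\lceil\frac{\ln(2eD)}{1-4\eta}\Big\rceil .
\]
We assume $\eta\le1/10$ and $\eta k\ge2$. Since $D=O(k\ln^4k)$, we have $L=\ln k+O(\sqrt{\ln k})$.

Given a target $C>0$, we will either find that $C<\Opt$ or construct a schedule of makespan at most
$(L+2/\eta+3)C$. We scale the times so that $C=1$.

\subsection{The linear program and the short jobs}

A pair $(i,j)$ is {\it short} if $\ell_{ij}\le1/k$, and {\it long} if $1/k<\ell_{ij}\le1$. Other
pairs are not used. A {\it configuration} of $M_i$ is a possibly empty set $S$ of jobs that are long
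on $M_i$, with $F_i(S)\le1$. By Lemma~\ref{lem:basic}, subsets of configurations are configurations,
and every configuration has total length at most $k$, hence at most $k^2$ jobs. So all
configurations can be listed in polynomial time.

We take nonnegative variables $z_{iS}$ for the configurations and $x_{ij}$ for the short pairs. For
a long pair, $x_{ij}$ stands for $\sum_{S\ni j}z_{iS}$. The constraints, for all $i$, $j$, and $h$,
are
\begin{equation}\label{eq:lp}
\sum_S z_{iS}=1,\qquad \sum_i x_{ij}=1,\qquad
\sum_{j:\,(i,j)\text{ short}}p_{ijh}\,x_{ij}\le1 .
\end{equation}
A schedule of makespan at most $1$ gives a solution. Thus, if there is no solution, then $C<\Opt$.
Otherwise fix a solution. The {\it mass} of a set of pairs is the sum of their values $x_{ij}$.

\begin{lemma}\label{lem:short}
The jobs whose short pairs have mass at least $\eta$ can be scheduled in polynomial time with
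makespan at most $2/\eta+2$.
\end{lemma}

\begin{proof}
For each such job, scale the values of its short pairs to have sum $1$. Give each flowshop $k$
batches, and split each value evenly among the batches of its flowshop. Every batch now has
fractional load at most $1/(\eta k)$ at every stage. Corollary~\ref{cor:assign} with $\Delta=1/k$
gives integral batches with loads at most $(1/\eta+1)/k$. Now apply Lemma~\ref{lem:basic}(3).
\end{proof}

\subsection{Owners and lists}

Let $G$ be the set of remaining jobs. We give every job $j\in G$ an {\it owner} $M_{o(j)}$, which
will run $j$ if no chosen configuration contains it. The {\it weight} of $j$ is
$w_j=\ell_{o(j),j}$.

\begin{lemma}\label{lem:lists}
In polynomial time one can find owners, and for each flowshop a list of $q$ of its configurations
(with repetitions allowed, and containing only jobs of $G$), such that:

{\rm(1)} $1/k<w_j\le1$ for all $j\in G$, and each flowshop owns total weight at most $k/\eta+1$;

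{\rm(2)} each list entry has total weight at most $k$;

{\rm(3)} each job of $G$ occurs in at least $(1-4\eta)q$ and at most $q$ entries, counted over all lists.
\end{lemma}

\begin{proof}
The long pairs of a job $j\in G$ have mass more than $1-\eta$. Let $\lambda_j$ be the least number
such that its long pairs with $\ell_{ij}\le\lambda_j$ have mass at least $\eta$. Then its long pairs
with $\ell_{ij}\ge\lambda_j$ have mass more than $1-2\eta$.

We choose owners from the first of these two sets of pairs. For each $i$, the sum of
$\ell_{ij}x_{ij}$ over the long pairs is an average of total lengths of configurations, so it is at
most $k$. Scaling the first set of each job to mass $1$ gives a fractional assignment of total
length at most $k/\eta$ per flowshop. Corollary~\ref{cor:assign} with $\Delta=1$ gives owners that
satisfy (1) and $w_j\le\lambda_j$.

From every configuration of $M_i$, delete the jobs outside $G$ and the jobs with
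$\ell_{ij}<\lambda_j$, passing the value $z_{iS}$ to the smaller set. Every configuration of positive
value now has weight at most its total length, hence at most $k$. We only use subsets of these
configurations, so (2) will hold. Every job of $G$ still lies in configurations of total value at
least $1-2\eta$.

Apply Lemma~\ref{lem:karp} to the vector $k^3z$, with $\Delta=k^2$. The column of $(i,S)$ has $+1$ in
a row for $M_i$ and $-1$ in a row for each job of $S$. We regard the resulting integers as
multiplicities. After padding with empty sets, each flowshop has a list of exactly $K=k^3+k^2$
entries. Each job occurs in at least $(1-2\eta)k^3-k^2\ge(1-3\eta)K$ entries. By deleting surplus
occurrences, we make it occur in at most $K$ entries.

Finally, let each flowshop sample $q$ entries of its list, uniformly and independently. The number
of sampled entries containing $j$ is a sum of independent indicators with mean at least
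$(1-3\eta)q\ge q/2$. By the Chernoff bound, it is below $(1-4\eta)q$ with probability at most
$\exp(-\eta^2q/4)\le k^{-10}$. This event depends on the samples of at most $K$ flowshops, and the
list of each involves at most $Kk^2$ jobs. So it shares variables with at most $K^2k^2\le4k^8$ other
such events. Lemma~\ref{lem:lll} finds samples that avoid all of them. Deleting surplus occurrences
once more gives (3).
\end{proof}

\subsection{Choosing the configurations}

Given some entries from the lists, we call a job {\it covered} if one of them contains it.

\begin{lemma}\label{lem:choose}
In deterministic polynomial time one can choose $L$ entries from each list so that, for every
flowshop, the uncovered jobs that it owns have total weight at most $1$.
\end{lemma}

\begin{proof}
Let $n_{ij}$ be the number of entries in the list of $M_i$ that contain $j$, and let
$V(j)=\{i\mid n_{ij}>0\}$. Two jobs are {\it adjacent} if they have the same owner or if their sets
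$V(\cdot)$ intersect. In particular, each job is adjacent to itself. By Lemma~\ref{lem:lists}, the
jobs adjacent to $j$ have total weight at most $q\cdot qk+k/\eta+1=D$, so there are at most $kD$ of
them.

A {\it draw} of $M_i$ consists of $L$ independent uniform entries of its list. It misses $j$ with
probability $\mu_{ij}=(1-n_{ij}/q)^L$, and
\begin{equation}\label{eq:miss}
\prod_{i\in V(j)}\mu_{ij}\le e^{-(1-4\eta)L}\le\frac1{2eD}.
\end{equation}

We first describe a random process, and then fix its outcomes deterministically. Initially every
flowshop makes a draw. While some flowshop owns uncovered jobs of total weight more than $1$, we
perform a {\it step}. The first such flowshop makes a {\it selection}: it picks one of these jobs,
say $j$, with probability proportional to its weight. Then every $M_i$ with $i\in V(j)$ replaces its
draw by a new one. Whatever the history, a selection returns a given job $j$ with probability at
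most $w_j$. The draws of each flowshop are numbered $0,1,\ldots$, and so are its selections. Draws
and selections are called {\it experiments}.

\smallskip\noindent{\it Witness trees.}
Let $j_t$ be the job selected in step $t$. The tree $\tau_t$ starts as a root labeled $j_t$. For
$t'=t-1,\ldots,1$, if $j_{t'}$ is adjacent to the label of some node, we attach a node labeled
$j_{t'}$ to a deepest such node. Thus step $t'$ is in $\tau_t$ exactly when an increasing sequence of
steps, with consecutive jobs adjacent, leads from $t'$ to $t$. Of two nodes with adjacent labels,
the earlier one is strictly deeper. Hence $\tau_t$ is {\it proper}: each label is adjacent to that of
its parent, and distinct nodes of equal depth have nonadjacent labels.

With any proper tree we associate {\it tests}, each with a {\it bound}. A node $v$ with label $j$
contributes the following.
\begin{itemize}
\item For each $i\in V(j)$, the test that draw number $a$ of $M_i$ misses $j$, with bound $\mu_{ij}$.
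Here $a$ is the number of nodes deeper than $v$ whose label $j'$ has $i\in V(j')$.
\item The test that selection number $b$ of $M_{o(j)}$ returns $j$, with bound $w_j$. Here $b$ is the
number of nodes deeper than $v$ whose label has the same owner as $j$.
\end{itemize}
Since the tree is proper, its tests concern distinct experiments. If a step is in $\tau_t$, then so
are all earlier steps with adjacent jobs, and these are exactly the deeper nodes with adjacent
labels. So in $\tau_t$, the numbers $a$ identify the draws in force at that step, and $b$ identifies
its selection. Therefore, once $j_t$ has been selected, all tests of $\tau_t$ have been passed.

\smallskip\noindent{\it The potential.}
At any moment, the {\it value} of a proper tree is a product with one factor for each test. The
factor is the bound if the experiment has not yet been performed, $1$ if the test was passed, and $0$
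if it was failed. No experiment increases the conditional expectation of a value.

By (\ref{eq:miss}), the initial value of a tree with $s'$ nodes is at most $2^{-s'}\pi(\tau)$, where
$\pi(\tau)$ is the product of $w_j/(eD)$ over its labels $j$. Let $g_c(j)$ be the sum of $\pi(\tau)$
over the proper trees with root $j$ and at most $c$ levels, with $g_0(j)=0$. The children of a node
have distinct labels, so by induction on $c$,
\[
g_c(j)\le\frac{w_j}{eD}\prod_{j'\text{ adjacent to }j}\big(1+g_{c-1}(j')\big)
\le\frac{w_j}{eD}\exp\Big(\sum_{j'\text{ adjacent to }j}\frac{w_{j'}}D\Big)\le\frac{w_j}D .
\]
Let $s=\lceil\log_2n\rceil+1$, and let $\Phi$ be the total value of the proper trees with at least $s$
and at most $kDs$ nodes. Initially $\Phi\le2^{-s}n<1$. Such a tree is described by its root and, for
each node, a subset of at most $kD$ adjacent jobs. So there are $n2^{O(k^2D^2s)}$ of them, which is
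polynomial in $n$ for fixed $k$. Every experiment has a bounded number of outcomes. We run the
process, always taking a possible outcome that does not increase $\Phi$. Then none of these trees
ever has value $1$, so none of them equals any $\tau_t$.

\smallskip\noindent{\it Termination.}
Suppose that $t$ is the first step for which $\tau_t$ has at least $s$ nodes. For each job $j'$
adjacent to $j_t$, consider the tree of the last step before $t$ that selected $j'$, if there is one.
Every step of $\tau_t$ other than $t$ lies in one of these trees. Hence $\tau_t$ has at most
$1+kD(s-1)\le kDs$ nodes, which we have just excluded. So every $\tau_t$ has fewer than $s$ nodes.
Since $\tau_t$ contains all earlier selections of $j_t$, each job is selected fewer than $s$ times.
The process therefore stops within $ns$ steps, and its final draws have the required property.
\end{proof}

The complete algorithm is given in Figure~\ref{fig:alg}.

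\begin{figure}[htbp]
\centering
\fbox{\parbox{0.88\linewidth}{\footnotesize
{\bf Algorithm HeteroApprox}\\
{\sc input}: an instance of $\prob$ and a target $C$\\
{\sc output}: a schedule of makespan at most $(L+2/\eta+3)C$, or the report $C<\Opt$

\smallskip
1. solve (\ref{eq:lp}); {\bf if} it has no solution {\bf then} report $C<\Opt$ and stop;\\
2. schedule the jobs outside $G$ by Lemma~\ref{lem:short};\\
3. find owners and lists by Lemma~\ref{lem:lists};\\
4. choose $L$ entries of each list by Lemma~\ref{lem:choose}, and keep each covered job in one of them;\\
5. on each flowshop, append its $L$ configurations, each in an optimal order;\\
6. append each uncovered job to the schedule of its owner.}}
\caption{An approximation algorithm for $\prob$}\label{fig:alg}
\end{figure}

By Lemma~\ref{lem:basic}(1), steps 2, 5, and 6 add at most $(2/\eta+2)C$, $LC$, and $C$ to the
completion time of a flowshop. We may assume that the input times are integers and that $\Opt>0$.
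The algorithm succeeds for every $C\ge\Opt$. Binary search therefore finds an integer $C\ge1$ at
which it succeeds and for which $C-1<\Opt$, that is, $C\le\Opt$. This proves the first main result.

\begin{theorem}\label{thm:upper}
For every fixed $k\ge2$, the problem $\prob$ has a deterministic polynomial-time algorithm with
approximation ratio $\ln k+O(\sqrt{\ln k})$. The constant in the $O$-term is absolute.
\end{theorem}

\section{Simulating setups on a single flowshop}

We now construct jobs whose completion time depends mainly on how many different kinds of them are
present. The parameters in this section and the next are unrelated to those of Section 3.

Let $Q$, $X$, $W$, $d$, and $\Gamma$ be positive integers, and put $B=2QW$ and $P=X+QB^d$. A
{\it type} is a pair of integers $(\sigma,s)$ with $0\le\sigma<Q$ and $1\le s\le X$. The $X$ types with
the same $\sigma$ form a {\it sweep}. For $1\le b\le d$, the {\it position} of a type in {\it block} $b$
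is
\[
\pos_b(\sigma,s)=s+\sigma B^b\in\{1,\ldots,P\}.
\]
The flowshop has $dP\Gamma$ stages $(b,p,g)$, where $1\le b\le d$, $1\le p\le P$, and
$1\le g\le\Gamma$, in lexicographic order. A job of type $(\sigma,s)$ takes time $1$ at all stages
$(b,\pos_b(\sigma,s),g)$, and time $0$ at the others. So in every block it has one run of $\Gamma$
consecutive unit operations.

Jobs with the same position can go through a block almost simultaneously. The next lemma limits how
often distinct types can do this.

\begin{lemma}\label{lem:collide}
Every set $A$ of at most $W$ types satisfies
$\sum_{b=1}^d\big(|A|-|\pos_b(A)|\big)\le|A|\log_2W$.
\end{lemma}

\begin{proof}
Join two types of $A$ by an edge of color $b$ if they have the same position in block $b$. Along such
an edge, if $\sigma$ changes by $\delta$, then $s$ changes by $-\delta B^b$. Both sides of the
inequality are additive over connected components, so we may assume that the graph is connected.

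Fix $(\sigma_0,s_0)\in A$. For each $(\sigma,s)\in A$, choose a simple path to it from
$(\sigma_0,s_0)$, and let $y_b$ be the total change of $\sigma$ along the edges of color $b$. Then
\[
\sigma=\sigma_0+\sum_by_b,\qquad s=s_0-\sum_by_bB^b,\qquad |y_b|\le(W-1)(Q-1).
\]
In particular, distinct types have distinct vectors $y\in\mathbb Z^d$.

Suppose that an edge of color $b$ leads from the type with vector $y$ to the type with vector $y'$,
and changes $\sigma$ by $\delta$. Let $u=y'-y-\delta e_b$, where $e_b$ is the $b$-th unit vector. Then
$\sum_cu_cB^c=0$ and $|u_c|<B$ for all $c$. The first nonzero entry of $u$ would have to be divisible
by $B$, so $u=0$. Thus types with equal positions in block $b$ have their vectors on one line parallel
to $e_b$.

The rest is the usual entropy proof of the edge-isoperimetric inequality. Let $Y$ be the vector of a
uniformly random type of $A$. If the lines parallel to $e_b$ that meet the vectors contain
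$a_1,a_2,\ldots$ of them, then
\[
|A|-|\pos_b(A)|\le\sum_i(a_i-1)\le\sum_ia_i\log_2a_i
=|A|\cdot \mathrm{H}\big(Y_b\mid (Y_c)_{c\ne b}\big)
\le|A|\cdot \mathrm{H}(Y_b\mid Y_1,\ldots,Y_{b-1}).
\]
Summing over $b$ gives $|A|\cdot\mathrm{H}(Y)=|A|\log_2|A|$.
\end{proof}

\begin{lemma}\label{lem:setup}
Let $S$ be a set of jobs of the above types, and let $F(S)$ be its minimum completion time.

{\rm(1)} If the types in $S$ belong to at most $H$ sweeps, and each occurs at most $N$ times, then
\[ F(S)\le(H+d-1)(\Gamma+N). \]

{\rm(2)} If $S$ contains at least $Z$ distinct types, where $Z$ is a positive integer, then
\[ F(S)\ge\Gamma\cdot\frac{Z\,\big(1-(\log_2W)/d\big)}{P+Z/W}. \]
\end{lemma}

\begin{proof}
(1) Order the jobs sweep by sweep, and within a sweep by nonincreasing $s$. The sweeps and the blocks
divide the matrix into submatrices, and a path meets at most $H+d-1$ of them. In a submatrix, the
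nonzero entries of each type form a rectangle with at most $N$ rows and with $\Gamma$ columns. A lower
rectangle lies strictly to the left of a higher one. So the path meets at most one rectangle of the
submatrix, and collects less than $\Gamma+N$ there.

(2) Fix any order of $S$, and keep $Z$ jobs of distinct types. Cut their sequence into
$\lceil Z/W\rceil$ windows of at most $W$ consecutive jobs. Sum Lemma~\ref{lem:collide} over the
windows and average over the blocks. This gives a block $b$ for which deleting at most
$Z(\log_2W)/d$ jobs makes the positions distinct within every window.

Consider the sequence of the positions in block $b$ of the remaining jobs. In a nonincreasing
subsequence, every step lowers the position or moves to a later window. Its length is therefore at
most $P+\lceil Z/W\rceil-1\le P+Z/W$. Let $I$ be the length of a longest strictly increasing
subsequence. Grouping the terms by the length of the longest such subsequence ending at them splits
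the sequence into $I$ nonincreasing subsequences. Hence
$I\cdot(P+Z/W)\ge Z(1-(\log_2W)/d)$. Finally, one path can traverse the runs in block $b$ of all
jobs of a strictly increasing subsequence, and so collect $I\Gamma$.
\end{proof}

\section{Inapproximability of $\prob$}

We use the standard consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz},
applied to the regular formulas of \cite{feige}. A {\it projection game} consists of a biregular
bipartite graph with sides $U$ and $V$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map
$\pi_{uv}:\Sigma_U\to\Sigma_V$ for each edge $uv$. A labeling of the vertices satisfies $uv$ if
$\pi_{uv}$ takes the label of $u$ to that of $v$.

\begin{quote}
{\bf Fact A.} There is a constant $c_0$ such that for every fixed $0<\delta<1/2$, it is NP-hard to
distinguish games in which all edges can be satisfied from games in which at most a fraction
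$\delta$ can be satisfied, even if all degrees and both alphabet sizes are at most $\delta^{-c_0}$.
\end{quote}

The next lemma is essentially due to Feige \cite{feige} (see also \cite{trevisan}). We prove it because
we need its particular parameters and the form of its covers.

\begin{lemma}\label{lem:cover}
Let $r\ge2$ be an integer and $\epsilon=1/r$. There is a constant $c$ such that the following holds for
every sufficiently large fixed integer $\nu$. Consider families of subsets $S(u,a)$ of a ground set,
indexed by $u\in U$ and $a\in\mathbb Z_q$, where $q\le(\ln\nu)^c$, every set has at most
$N=\lceil\nu(\ln\nu)^c\rceil$ elements, and every element lies in at most $rq$ sets. It is NP-hard to
distinguish between the following cases.

{\rm(Yes)} There are labels $a_u$ such that the sets $S(u,a_u)$, $u\in U$, cover the ground set.

{\rm(No)} Every cover uses at least $(1-3\epsilon)|U|\ln\nu$ sets.
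\end{lemma}

\begin{proof}
Take a game from Fact A with $\delta=(\ln\nu)^{-3}$, and identify $\Sigma_U$ with $\mathbb Z_q$. Put
$t=(1-\epsilon)(r-1)\ln\nu$.

For each $b\in\Sigma_V$, choose a uniformly random map $f_b:\{1,\ldots,\nu\}\to\{1,\ldots,r\}$. Call
the sets $f_b^{-1}(i)$ {\it parts}. A fixed collection of at most $t$ parts with distinct values of $b$
misses a given point with probability at least $(1-1/r)^t\ge e^{-t/(r-1)}=\nu^{\epsilon-1}$. So it
covers all points with probability at most $\exp(-\nu^\epsilon)$. There are at most
$(r|\Sigma_V|+1)^t=\exp(O(\ln\nu\ln\ln\nu))$ such collections. For large $\nu$ we can therefore fix
maps for which none of them is a cover. The maps have constant size and can be found by exhaustive
search.

A {\it star} is a tuple $(v,u_1,\ldots,u_r)$, where $v\in V$ and the $u_i$ are neighbors of $v$, not
necessarily distinct. The elements of the ground set are the pairs of a star and a point
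$x\in\{1,\ldots,\nu\}$. The set $S(u,a)$ contains such an element if $u=u_i$ and
$f_{\pi_{uv}(a)}(x)=i$ for some $i$. A vertex lies in $(\ln\nu)^{O(r)}$ stars, so the stated bounds
hold for a suitable $c$.

Suppose that a labeling satisfies all edges, and that it gives $v$ the label $b$. Then the element
above lies in $S(u_i,a_{u_i})$ for $i=f_b(x)$. So we are in case (Yes).

Now suppose that at most a fraction $\delta$ of the edges can be satisfied. Fix a cover, and let
$A(u)$ be the set of labels $a$ for which it uses $S(u,a)$. A star is {\it light} if
$\sum_i|A(u_i)|\le t$. The points of a light star are covered by at most $t$ parts, so two different
parts among them have the same $b$. That is, for some $i\ne i'$, a label in $A(u_i)$ and a label in
$A(u_{i'})$ have the same projection to $v$.

Assume that more than a fraction $\epsilon$ of the stars are light. Then one pair $(i,i')$ works for
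a set of light stars that forms a fraction at least $\epsilon/r^2$ of all stars. Give each $u$ a random
label from $A(u)$. Independently, let each $v$ pick a random neighbor $u'$ and take the projection of a
random label from $A(u')$. Use arbitrary labels when a set is empty. A random edge is then satisfied
with probability at least $\epsilon/(r^2t^2)$. This exceeds $\delta$ for large $\nu$, a contradiction.

In a random star every $u_i$ is uniform in $U$, by biregularity. Hence the average of $|A(u)|$ is at
least $(1-\epsilon)t/r=(1-\epsilon)^3\ln\nu\ge(1-3\epsilon)\ln\nu$.
\end{proof}

We turn such a family into a scheduling instance. Fix $\epsilon=1/r$ with $r>10$, let $\nu$ be large,
and choose the parameters of Section 4 as follows:
\[
L=\lfloor(1-3\epsilon)\ln\nu\rfloor,\qquad d=\lceil2r\log_2\ln\nu\rceil,\qquad H=rd,\qquad W=rLH,
\]
\[
Q=qH,\qquad B=2QW,\qquad X=rQB^d,\qquad \Gamma=rN.
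\]
Then $P=(1+\epsilon)X$. For large $\nu$ we have $W\le(\ln\nu)^2$, so $(\log_2W)/d\le\epsilon$. Also
$X=\exp(O((\ln\ln\nu)^2))$, where the constant depends on $r$.

For the moment, we use identical flowshops and allow each job on only some of them. There is a
flowshop $(u,a)$ for each $u\in U$ and $a\in\mathbb Z_q$. For each type $(\sigma,s)$ and each element
$\xi$ of the ground set, there is a job $(\sigma,s,\xi)$ of that type. It is {\it eligible} for the
flowshop $(u,a)$ if $\xi\in S(u,a+\sigma)$, where the sum is taken modulo $q$.

In case (Yes), assign $(\sigma,s,\xi)$ to $(u,a_u-\sigma)$ for some $u$ with $\xi\in S(u,a_u)$. The
flowshop $(u,a)$ receives jobs only from the $H$ sweeps with $\sigma\equiv a_u-a\pmod q$, and at most
$N$ jobs of each type. By Lemma~\ref{lem:setup}(1), the makespan is at most
\begin{equation}\label{eq:yes}
(H+d-1)(\Gamma+N)\le(1+\epsilon)^2H\Gamma-1 .
\end{equation}

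In case (No), consider any assignment that respects eligibility. For a fixed type $(\sigma,s)$, the
sets $S(u,a+\sigma)$ of the flowshops $(u,a)$ that receive this type form a cover. So each of the $QX$
types is present on at least $L|U|$ of the $q|U|$ flowshops. Some flowshop therefore receives at least
$Z=LHX$ distinct types. Since $Z/W=\epsilon X$, Lemma~\ref{lem:setup}(2) shows that the makespan is at
least
\begin{equation}\label{eq:no}
\frac{1-\epsilon}{1+2\epsilon}\,LH\Gamma .
\end{equation}

It remains to express eligibility by speeds. We use exponentially separated speeds, a device known
from low-rank scheduling \cite{bktw,mpr}. Every job is eligible for at most $rq$ flowshops, and at most
$QXN$ jobs are eligible for any flowshop. So we can greedily color the jobs with $rqQXN$ colors such
that no two jobs of the same color are eligible for a common flowshop. Number the jobs $1,\ldots,n$,
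and let $\beta=2n+LH\Gamma$.

All existing processors get speed $1$. For each color we append two new stages. A job $j$ of this color
has work $\beta^{2j}$ and $\beta^{-2j}$ at these stages, and other jobs have work $0$. A flowshop has
speeds $\beta^{2j'+1}$ and $\beta^{-2j'+1}$ at these stages, where $j'$ is the job of this color that is
eligible for it, or $j'=0$ if there is none. The two new operations of $j$ then take times
\[
\beta^{2(j-j')-1}\qquad\text{and}\qquad\beta^{2(j'-j)-1}.
\]
If $j$ is eligible, both equal $1/\beta$. So the new stages add at most $2n/\beta\le1$ to
(\ref{eq:yes}). If $j$ is not eligible, one of them is at least $\beta$, which exceeds (\ref{eq:no}).
We may thus drop the eligibility restrictions. In case (Yes) we have $\Opt\le(1+\epsilon)^2H\Gamma$,
and in case (No) $\Opt$ is at least (\ref{eq:no}). All numbers have polynomially many bits, so the
reduction takes polynomial time for fixed $r$ and $\nu$.

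The number of stages is
\[
dP\Gamma+2rqQXN=\nu\exp(O((\ln\ln\nu)^2)),
\]
which is at most $\nu^{1+\epsilon}$ for large $\nu$. Given a sufficiently large $k$, take
$\nu=\lfloor k^{1/(1+\epsilon)}\rfloor$ and add stages without work until there are exactly $k$. Then
$L\ge(1-5\epsilon)\ln k$, and the ratio between the two cases is at least
\[
\frac{(1-\epsilon)L}{(1+2\epsilon)(1+\epsilon)^2}>(1-10\epsilon)\ln k .
\]
Since $\epsilon$ can be arbitrarily small, we have proved the second main result.

\begin{theorem}\label{thm:lower}
For every $\epsilon>0$ there is a $k_0$ such that for every fixed $k\ge k_0$, it is NP-hard to
approximate the permutation flowshop problem $\prob$ within the ratio $(1-\epsilon)\ln k$. This holds
even if $p_{ijh}=\omega_{jh}/s_{ih}$ for amounts of work $\omega_{jh}\ge0$ and processor speeds
$s_{ih}>0$.
\end{theorem}

\begin{corollary}
Let $\alpha_k$ be the infimum of the ratios achievable in deterministic polynomial time for $\prob$.
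If {\rm P}${}\ne{}${\rm NP}, then $\alpha_k/\ln k\to1$ as $k\to\infty$. The same holds for flowshops
that differ only in the speeds of their individual processors.
\end{corollary}

\section{Conclusion}

We have shown that, unless P${}={}$NP, the approximation threshold for heterogeneous permutation
flowshops with a fixed number $k$ of stages is $(1+o(1))\ln k$. Balancing the loads costs only a factor
$2$, and sequencing one flowshop costs only a factor $1+\epsilon$. The logarithmic loss comes from
having to place together jobs that can be sequenced well together.

Three questions remain. First, our bounds are asymptotic in $k$. They do not determine the best ratio
for any particular $k$, including the case $k=2$ raised in \cite{wcw}.

Second, the lower bound needs the processors of a flowshop to share one job order. The algorithm uses
only Lemma~\ref{lem:basic} and the exact solution of instances of bounded size, so
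Theorem~\ref{thm:upper} also holds when jobs may overtake one another. We do not know whether that
model admits a ratio independent of the fixed number of stages.

Finally, the running time of our algorithm is a polynomial of very high degree. It would be useful to
achieve a logarithmic ratio without listing the configurations.

\begin{thebibliography}{99}
\small
\bibitem{almss} S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, Proof verification and the
hardness of approximation problems, {\it J. ACM} 45 (1998).

\bibitem{apv} Y. Azar, D. Panigrahi, and O. Vardi, Approximation barriers for directed Steiner tree,
Santa Claus, and unrelated machine makespan, arXiv:2612.30711.

\bibitem{bktw} A. Bhaskara, R. Krishnaswamy, K. Talwar, and U. Wieder, Minimum makespan scheduling
with low rank processing times, {\it Proc. SODA} (2013).

\bibitem{chs} A. Chen, D. G. Harris, and A. Srinivasan, Partial resampling to approximate covering
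integer programs, {\it Proc. SODA} (2016).

\bibitem{dlr} S. Deng, J. Li, and Y. Rabani, Generalized unrelated machine scheduling problem,
{\it Proc. SODA} (2023).

\bibitem{dong20} J. Dong, R. Jin, T. Luo, and W. Tong, A polynomial-time approximation scheme for an
arbitrary number of parallel two-stage flow-shops, {\it European J. Oper. Res.} 281 (2020).

\bibitem{dong17} J. Dong, W. Tong, T. Luo, X. Wang, J. Hu, Y. Xu, and G. Lin, An FPTAS for the parallel
two-stage flowshop problem, {\it Theoret. Comput. Sci.} 657 (2017).

\bibitem{fan} B. Fan and Y. Pan, A simple $(2-\frac1{2m})$-approximation algorithm for parallel
two-stage flow shops, arXiv:2612.34147.

\bibitem{feige} U. Feige, A threshold of $\ln n$ for approximating set cover, {\it J. ACM} 45 (1998).

\bibitem{fhks} U. Feige, M. M. Halld\'orsson, G. Kortsarz, and A. Srinivasan, Approximating the domatic
number, {\it SIAM J. Comput.} 32 (2002).

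\bibitem{gong} M. Gong, G. Lin, E. Miyano, B. Su, and W. Tong, A polynomial-time approximation scheme
for an arbitrary number of parallel identical multi-stage flow-shops, {\it Ann. Oper. Res.} (2024).

\bibitem{hall} L. A. Hall, Approximability of flow shop scheduling, {\it Math. Programming} 82 (1998).

\bibitem{hs} D. G. Harris and A. Srinivasan, The Moser--Tardos framework with partial resampling,
{\it J. ACM} 66 (2019).

\bibitem{jmm} K. Jansen, M. Maack, and A. M\"acker, Scheduling on (un-)related machines with setup
times, {\it Proc. IPDPS} (2019).

\bibitem{johnson} S. M. Johnson, Optimal two- and three-stage production schedules with setup times
included, {\it Naval Res. Logist. Quart.} 1 (1954).

\bibitem{karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and
V. V. Vazirani, Global wire routing in two-dimensional arrays, {\it Algorithmica} 2 (1987).

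\bibitem{lst} J. K. Lenstra, D. B. Shmoys, and \'E. Tardos, Approximation algorithms for scheduling
unrelated parallel machines, {\it Math. Programming} 46 (1990).

\bibitem{ma} J. Ma, M. Hu, Y. Chen, G. Lin, and A. Zhang, Asymptotically tight approximability bounds
for flow-shop scheduling and a $4/3$ lower bound for open-shop scheduling, arXiv:2612.46012.

\bibitem{mpr} M. Maack, S. Pukrop, and A. Rodriguez Rasmussen, (In-)approximability results for
interval, resource restricted, and low rank scheduling, arXiv:2203.06171.

\bibitem{mt} R. A. Moser and G. Tardos, A constructive proof of the general Lov\'asz local lemma,
{\it J. ACM} 57 (2010).

\bibitem{naderi} B. Naderi and R. Ruiz, The distributed permutation flowshop scheduling problem,
{\it Comput. Oper. Res.} 37 (2010).

\bibitem{ns} V. Nagarajan and M. Sviridenko, Tight bounds for permutation flow shop scheduling,
{\it Math. Oper. Res.} 34 (2009).

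\bibitem{psw} C. N. Potts, D. B. Shmoys, and D. P. Williamson, Permutation vs.\ non-permutation flow
shop schedules, {\it Oper. Res. Lett.} 10 (1991).

\bibitem{raz} R. Raz, A parallel repetition theorem, {\it SIAM J. Comput.} 27 (1998).

\bibitem{tong} W. Tong, E. Miyano, R. Goebel, and G. Lin, An approximation scheme for minimizing the
makespan of the parallel identical multi-stage flow-shops, {\it Theoret. Comput. Sci.} 734 (2018).

\bibitem{trevisan} L. Trevisan, Non-approximability results for optimization problems on bounded degree
instances, {\it Proc. STOC} (2001).

\bibitem{wcw} G. Wu, J. Chen, and J. Wang, On scheduling two-stage jobs on multiple two-stage flowshops,
arXiv:1801.09089. See also {\it Theoret. Comput. Sci.} 776 (2019).
\end{thebibliography}

\end{document}
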